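# The Price of Additivity for Markov Blankets of Multiple Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the intersection property, a Markov boundary (MB) of a target set is obtained by uniting the MBs of its members. Hence, if single variables have MBs of size at most $d$, every set $T$ has one of size at most $d|T|$. We study the converse. Suppose that every set $T$ among $p$ variables has an MB of size at most $d|T|$, and assume nothing else. How large must the Markov blankets (Mbs) of single variables be for their unions to be Mbs of target sets? First, for at most $k$ targets, size $(d+1)^k-1$ suffices for every $p$, and exponential growth in $k$ is unavoidable. Second, for all target sets, the worst-case size is
$$p\left(1-\exp\left\{-\Theta\left(\frac{\ln^2(d+1)}{\ln p}\right)\right\}\right),$$
uniformly in $1\le d<p$. The same formula gives the worst-case degree of the sparsest Markov network. In particular, there are binary distributions in which every set has an MB no larger than itself, while every Markov network has $\Omega(p^2/\ln p)$ edges, and this order is exact. Third, over larger alphabets, the lower bound persists when the composition property holds, all MBs are small, and the network need only approximate the distribution.

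**Keywords:** Markov blanket, Markov boundary, additivity, Markov network, Ramanujan graph

## 1. Introduction

A Markov blanket (Mb) of a set of targets makes the targets independent of all remaining variables, and a Markov boundary (MB) is a minimal Mb. Small MBs are usually explained by a sparse graphical model. Such a model assigns a short list of neighbors to each variable, and the union of the targets' lists is an Mb of the target set.

Liu and Liu (2018) called this rule *additivity* and studied it under a local form of the intersection property. Without intersection the union may be insufficient. For that case they introduced the Markov boundary supplementary (MBS), a minimal set whose addition repairs the union, and gave algorithms that compute it for a given target set.

In this paper we ask whether the supplements can be supplied in advance. We wish to enlarge the Mb of each variable once, so that additivity holds from then on. If the enlarged Mbs have size at most $d$, then every set $T$ has an MB of size at most $d|T|$. Is this necessary condition nearly sufficient? In other words, if all MBs are as small as a sparse graph would predict, does such a graph exist?

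Under intersection the answer is yes, by a theorem of Pearl and Paz (see Pearl, 1988, Chapter 3). Boege (2025) surveys conditions that guarantee intersection. Without it, the closest results that we know are qualitative. Matúš (1992) characterized the graphs for which the local and global Markov properties coincide. Geiger and Pearl (1993) and Yeung et al. (2002) described the conditional independences that involve all variables. Yeung et al. (2016) determined when one Markov network is contained in all others. Nonunique MBs were studied by Statnikov et al. (2013) and, for several targets, by Wu et al. (2020). For our question we know of no earlier bounds beyond the trivial ones, $d$ and $p-1$.

We determine the answer for all $d$, up to absolute constants in an exponent. For fixed $d$, including $d=1$, it is $\Theta(p/\ln p)$. It changes from $o(p)$ to $(1-o(1))p$ as $\ln(d+1)$ passes the order $\sqrt{\ln p}$.

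Section 2 gives preliminaries and motivations. Section 3 states the results, first for a bounded number of targets and then for all target sets. Section 4 describes the construction behind the main lower bounds. Section 5 concludes with three remarks. The proofs are in Appendix A.

## 2. Preliminaries and Motivations

Throughout, $V$ is a set of $p\ge2$ finite-valued random variables with joint distribution $\mathbb P$, and $d$ is a positive integer. The letters $X,Y$ denote single variables, and $\mathbb I$ denotes conditional mutual information.

### 2.1 Preliminaries

A set $M\subseteq V\setminus T$ is an *Mb* of $T$ if $T\perp\!\!\!\perp V\setminus(T\cup M)\mid M$. It is an *MB* if no proper subset is an Mb. We use the standard rules of conditional independence (Pearl, 1988). The *composition* property, which does not always hold, says that $A\perp\!\!\!\perp B\mid Z$ and $A\perp\!\!\!\perp B'\mid Z$ imply $A\perp\!\!\!\perp B\cup B'\mid Z$.

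**Definition 1** *We call $\mathbb P$ $d$-sparse if every $T\subseteq V$ has an MB of size at most $d|T|$. We call it strongly $d$-sparse if every MB of every $T$ has size at most $d|T|$.* ■

**Definition 2** *A family $(M_X)_{X\in V}$ with $M_X\subseteq V\setminus\{X\}$ is $k$-additive if*
$$M(T)\triangleq\Big(\bigcup_{X\in T}M_X\Big)\setminus T$$
*is an Mb of $T$ whenever $|T|\le k$. It is additive if this holds for all $T$. Its maximal size is $\max_X|M_X|$, and its mean size is $p^{-1}\sum_X|M_X|$.* ■

A *Markov network* of $\mathbb P$ is an undirected graph on $V$ such that $A\perp\!\!\!\perp B\mid Z$ whenever $Z$ separates $A$ from $B$. A graph is a Markov network exactly when its neighborhoods form an additive family. Necessity is clear. For sufficiency, apply additivity to the set of vertices reachable from $A$ without entering $Z$, and then use weak union and decomposition.

### 2.2 Four Known Results

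The proofs rely on the following facts.

**(F1)** (Bollobás, 1965.) Let $(A_i,B_i)$, $1\le i\le m$, be pairs of sets with $|A_i|\le s$ and $|B_i|\le t$, such that $A_i\cap B_j=\emptyset$ if and only if $i=j$. Then $m\le\binom{s+t}{s}$.

**(F2)** (Erdős and Sachs, 1963.) For every $q\ge2$ there are finite $q$-regular graphs of arbitrarily large girth. Passing to the bipartite double cover, we may assume that the edges are properly colored with $q$ colors.

**(F3)** (Lubotzky et al., 1988.) Let $a\ne b$ be primes congruent to $1$ modulo $4$, with $b>2\sqrt a$. There is a connected $(a+1)$-regular Cayley graph on $b(b^2-1)$ or $b(b^2-1)/2$ vertices with girth at least $2\log_a b$. Its adjacency eigenvalues other than $\pm(a+1)$ have modulus at most $2\sqrt a$.

**(F4)** (The Ihara–Bass formula; Bass, 1992.) Let a graph have $n$ vertices, edge set $E$ and adjacency matrix $\mathsf A$, and put $\mathsf Q=\operatorname{diag}(\deg v-1)$. Let $\mathsf N$ be the matrix indexed by directed edges whose entry at $(uv,vw)$ is $1$ if $w\ne u$, all other entries being $0$. Then
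$$\det(z\mathsf I-\mathsf N)=(z^2-1)^{|E|-n}\det(z^2\mathsf I-z\mathsf A+\mathsf Q).$$

We also use the fact that $[x,2x]$ contains a prime congruent to $1$ modulo $4$ for all large $x$.

### 2.3 Motivations

The first motivation is reuse. An MBS belongs to one target set, whereas an additive family serves all target sets without further independence tests. Sometimes such a family is cheap. If $X_1=\cdots=X_p$ is a fair bit and $p\ge3$, the MBs $M_{X_1}=\{X_2\}$ and $M_{X_2}=\{X_1\}$ need a supplement. The cyclic choice $M_{X_i}=\{X_{i+1}\}$, however, is additive.

The second motivation is to learn what small MBs say about a distribution. The MBs of single variables say nothing about its Markov networks, since duplicating every variable of any distribution gives each variable an Mb of size one. Definition 1 excludes this trick, because a variable together with its duplicate must also have a small MB. It imposes on all $2^p$ target sets the size bound that a network of degree $d$ would give.

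## 3. Additive Families without Intersection

### 3.1 Linked Sets

We first describe the Mbs of all target sets at once.

**Definition 3** *A nonempty set $C\subseteq V$ is linked if it has no partition into nonempty sets $A,B$ with $A\perp\!\!\!\perp B\mid V\setminus C$. A set crosses $T$ if it meets both $T$ and $V\setminus T$.* ■

**Lemma 1** *A set $M\subseteq V\setminus T$ is an Mb of $T$ if and only if it meets every linked set that crosses $T$. In particular, a graph in which every linked set induces a connected subgraph is a Markov network.* ■

Lemma 1 is essentially a reformulation of the description by vanishing information atoms due to Yeung et al. (2002). A related notion of connectivity for random variables is attributed to Khélif by Dugowson (2014). Graphs in which prescribed sets are connected are known as hypergraph supports (see Johnson and Pollak, 1987).

In a graph of degree $d$, the number of connected $s$-sets through a vertex is at most exponential in $s$. Sparsity gives the same conclusion without a graph.

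**Lemma 2** *If $\mathbb P$ is $d$-sparse, each variable lies in at most $(\mathrm e(d+1))^s$ linked sets of size $s$.* ■

Some of our examples use a standard construction (compare Yeung, 1991). Let $\mathcal F$ be a collection of subsets of $V$. Take independent symbols $\xi_F$, $F\in\mathcal F$, each uniform on $\kappa\ge2$ values, and put $X=(\xi_F:X\in F)$. We call this the *shared-symbol distribution* of $\mathcal F$. A variable in no member of $\mathcal F$ is constant.

**Lemma 3** *A shared-symbol distribution satisfies composition. A set $M\subseteq V\setminus T$ is an Mb of $T$ if and only if it meets every $F\in\mathcal F$ that crosses $T$.* ■

### 3.2 A Bounded Number of Targets

To collect supplements in advance, we repeatedly take an MB of everything found so far.

> **Algorithm 1: Shell growing**
>
> **Input:** a set $W\subseteq V$ and an integer $r\ge1$.
>
> 1. Put $W^{(0)}=W$.
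> 2. For $j=1,\dots,r$, let $L_j$ be a smallest MB of $W^{(j-1)}$, and put $W^{(j)}=W^{(j-1)}\cup L_j$.
>
> **Output:** the set $W^{(r)}$ and the disjoint shells $L_1,\dots,L_r$.

**Lemma 4** *If $\mathbb P$ is $d$-sparse, then $|W^{(r)}|\le(d+1)^r|W|$. A linked set that meets $W$ either lies in $W^{(r)}$ or meets each of $L_1,\dots,L_r$.* ■

**Theorem 1 (At Most $k$ Targets)** *The following two statements hold.*

(i) *If $\mathbb P$ is $d$-sparse, the family $M_X=\{X\}^{(k)}\setminus\{X\}$ is $k$-additive and has maximal size at most $(d+1)^k-1$.*

(ii) *For $d\ge4$ and $k\ge2$, there is a $d$-sparse distribution for which every $k$-additive family has maximal size at least $(\lfloor d/2\rfloor-1)^{\lfloor k/2\rfloor+1}/k$.* ■

For two targets, the worst-case size is therefore $\Theta(d^2)$. If $\mathbb P$ is strongly $d$-sparse, any MB may be used in Algorithm 1. In that case $k$ calls per variable to a correct MB discovery algorithm produce the family in (i).

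### 3.3 All Target Sets

Put
$$\theta=\theta(p,d)\triangleq\frac{\ln^2(d+1)}{\ln p}.$$
In the next three theorems, $c_1,c_2,p_0$ are positive absolute constants.

**Theorem 2 (Upper Bound)** *Every $d$-sparse distribution has a Markov network of maximal degree at most $(1-\mathrm e^{-c_1\theta})p$.* ■

This improves only modestly on the complete graph. Nevertheless it is sharp, even for the empirical distribution of a binary data table of polynomial size.

**Theorem 3 (Lower Bound)** *Let $p\ge p_0$ and $1\le d<p$. There is a $d$-sparse distribution, uniform on at most $2p^3$ points of $\{0,1\}^p$, for which every additive family has mean size at least $(1-\mathrm e^{-c_2\theta})p$.* ■

Combining the two theorems answers our question.

**Corollary 1** *Let $\Delta(p,d)$ be the least integer such that every $d$-sparse distribution on $p$ variables has a Markov network of maximal degree at most $\Delta(p,d)$. For $p\ge p_0$ and $1\le d<p$,*
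$$1-\mathrm e^{-c_2\theta}\le\frac{\Delta(p,d)}p\le1-\mathrm e^{-c_1\theta}.$$
*Consequently, as $p\to\infty$:*

(i) *$\Delta(p,d)=\Theta(p/\ln p)$ for every fixed $d\ge1$;*

(ii) *$\Delta(p,d)/p\to0$ if and only if $\ln(d+1)/\sqrt{\ln p}\to0$;*

(iii) *$\Delta(p,d)/p\to1$ if and only if $\ln(d+1)/\sqrt{\ln p}\to\infty$.*

*The same holds with mean degree in place of maximal degree, with additive families in place of networks, and for binary variables only.* ■

Under intersection, a $1$-sparse distribution has a Markov network that is a matching. Without intersection, it may need $\Theta(p^2/\ln p)$ edges.

One might hope for a better bound by requiring all MBs to be small, by assuming composition, or by accepting an approximate network. These changes do not help, even together.

**Theorem 4 (Robust Lower Bound)** *Let $p\ge p_0$, $1\le d<p$ and $\delta>0$. There is a distribution $\mathbb P$ on $p$ variables such that:*

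(i) *$\mathbb P$ satisfies composition;*

(ii) *$\mathbb P$ is strongly $d$-sparse, and every single variable has a unique MB;*

(iii) *every distribution on the same state space that has an additive family of mean size less than $(1-\mathrm e^{-c_2\theta})p$ is at total variation distance at least $1-\delta$ from $\mathbb P$.* ■

This distribution meets the composition hypothesis of Theorem 7 of Liu and Liu (2018). With correct tests, their algorithms `MIAMB` and `MKIAMB` return at most $d|T|$ variables for every $T$. Yet no sparse network describes the distribution, even approximately.

## 4. The Construction

We look for many disjoint pairs of sets $(A_j,B_j)$ whose unions are linked. An additive family must then point from some member of $A_j$ to some member of $B_j$.

Two requirements compete. The pairs must be varied enough that few pointers cannot serve them all. At the same time, a set $T$ must have a small Mb that meets every union crossing $T$. We satisfy both by taking the variables to be the edges of a graph and $A_j,B_j$ to be random cycles. Cycles are always regarded as sets of edges.

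### 4.1 Random Cycles

Let $H$ be a disjoint union of copies of an $(a+1)$-regular, $n$-vertex graph from (F3), and let $U$ be its edge set. The girth of $H$ is at least $g\triangleq\frac23\log_a n$. Assume $a^2\le n$, and let $\ell$ be the least even integer with $a^\ell\ge n^{40}$. Then
$$n^{40}\le a^\ell\le n^{41}.\tag{1}$$
Define $\varphi(\sigma)=\frac13(\sigma^{2\ell}-n^{-1/7})$, a convex increasing function on $[0,1]$.

**Lemma 5** *Suppose that $a$ exceeds a sufficiently large absolute constant. Let $A$ be a uniformly random cycle of length $\ell$ in $H$, and let $S\subseteq U$. Then:*

(i) *$\Pr(A\subseteq S)\ge\varphi(|S|/|U|)$;*

(ii) *$\Pr(A\subseteq S)\le2n^{-9}$ if $|S|\le n/(a+1)$.* ■

### 4.2 Pairs of Cycles

**Lemma 6** *There are absolute constants $c_3>0$ and $d_0$, a power of two, with the following property. If $d_0\le d\le p^{1/10}$, there is a graph $H$ as above, together with $m\le p^3$ pairs of cycles $(A_j,B_j)$ satisfying $A_j\cap B_j=\emptyset$, such that:*

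(i) *$4a\le d$, $\;25a^{-1}\ln p\le g\le\ln p$, and $p-|U|\ge8p/d$;*

(ii) *for each $S\subseteq U$ with $|S|\le p/d$, at most $|S|$ indices $j$ satisfy $A_j\subseteq S$ or $B_j\subseteq S$;*

(iii) *every directed graph with vertex set $U$ that has an arc from $A_j$ to $B_j$ for each $j$ has at least $(1-\mathrm e^{-c_3\theta})p^2$ arcs.* ■

Regard $U$ as a subset of $V$ and put $C_j=A_j\cup B_j$. For $T\subseteq V$, let $\partial T$ be the set of edges outside $T$ that share a vertex with an edge of $T\cap U$. Call $j$ *exceptional for $T$* if $C_j$ crosses $T$ but misses $\partial T$.

A cycle that misses $\partial T$ lies inside $T$ or is disjoint from $T$. Hence an exceptional index has $A_j\subseteq T$ or $B_j\subseteq T$. For $|T|\le p/d$, this gives
$$|\partial T|\le2a|T|,\qquad\#\{j:j\text{ is exceptional for }T\}\le|T|.\tag{2}$$

For Theorem 4, each $C_j$ receives its own shared symbol. For Theorem 3, a random index selects a single $C_j$ to carry a shared bit, and the variables outside $U$ record this index in an error-correcting code.

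## 5. Concluding Remarks

Supplements can be supplied in advance at a cost independent of $p$ when the number of targets is bounded. For all target sets, the worst-case cost is nearly linear in $p$. We close with three remarks.

(i) The moral graph of a Bayesian network (BN) is a Markov network (Lauritzen, 1996). Take $d=1$ in Theorem 3. In every BN for that distribution, a variable has on average $\Omega(p/\ln p)$ parents, children and spouses, although each set has an MB no larger than itself. Discovering MBs directly can thus give far smaller sets than reading Mbs from any BN.

(ii) Mix the distribution of Theorem 4 with a sufficiently small multiple of the uniform distribution. The result is strictly positive and remains far from every distribution with a sparse network. By continuity, each $T$ still has a set $M$ of size at most $d|T|$ for which $\mathbb I(T;V\setminus(T\cup M)\mid M)$ is below any prescribed tolerance. So positivity does not remove the obstruction for approximate Mbs. This agrees with the result of Kenig (2023) that the intersection property has no approximate version.

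(iii) We have not optimized the constants, and our $p_0$ is very large. For fixed $k\ge3$, Theorem 1 leaves the exponent of $d$ between $\lfloor k/2\rfloor+1$ and $k$. We also do not know whether Theorem 3 has an analogue for singular Gaussian distributions of scalar variables.

## Appendix A. Proofs

### Proof of Lemma 1

Put $R=V\setminus(T\cup M)$. Suppose that $M$ is an Mb and that $C$ crosses $T$ and misses $M$. Applying weak union to both sides of $T\perp\!\!\!\perp R\mid M$ gives $C\cap T\perp\!\!\!\perp C\cap R\mid V\setminus C$. So $C$ is not linked.

Conversely, suppose that $M$ is not an Mb. Choose a minimal $C\subseteq T\cup R$ with
$$\mathbb I(C\cap T;C\cap R\mid V\setminus C)>0.$$
Such a set exists because $T\cup R$ has this property. It crosses $T$ and misses $M$.

If $C$ were not linked, it would split into nonempty sets $C_1,C_2$ that are independent given $Z=V\setminus C$. Conditional entropies given $Z$ then add over the two parts. Moreover, conditioning further on one part does not change the law of the other. Hence
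$$\mathbb I(C\cap T;C\cap R\mid Z)=\sum_{i=1}^2\mathbb I(C_i\cap T;C_i\cap R\mid V\setminus C_i).$$
The right side is zero by minimality, a contradiction.

For the last assertion, a connected set that crosses $T$ contains a neighbor of $T$ outside $T$. So the neighborhoods form an additive family. ■

### Proof of Lemma 2

To each linked $s$-set $C$ containing $X$, assign an MB $M_C$ of size at most $ds$. Then $C\cap M_C=\emptyset$. Any other linked $s$-set containing $X$ crosses $C$, so it meets $M_C$ by Lemma 1. By (F1), there are at most $\binom{(d+1)s}{s}\le(\mathrm e(d+1))^s$ such sets. ■

### Proof of Lemma 3

The entropy of a set of variables is $\ln\kappa$ times the number of members of $\mathcal F$ that it meets. Therefore, for disjoint $A,B,Z$,
$$\mathbb I(A;B\mid Z)=\ln\kappa\cdot\#\{F\in\mathcal F:F\text{ meets }A\text{ and }B\text{ but not }Z\}.$$
Both assertions follow. ■

### Proof of Lemma 4

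The size bound follows from $|L_j|\le d|W^{(j-1)}|$. A linked set that meets $W$ and does not lie in $W^{(r)}$ crosses every $W^{(j-1)}$. By Lemma 1, it meets every $L_j$. ■

### Proof of Theorem 1

(i) Let $|T|\le k$, let $C$ be a linked set crossing $T$, and take $X\in C\cap T$. By Lemma 4, $\{X\}^{(k)}$ contains all of $C$ or at least $k+1$ of its members. In both cases $M_X$ meets $C\setminus T$. So $M(T)$ is an Mb by Lemma 1. Lemma 4 also gives the size bound.

(ii) Put $q=\lfloor d/2\rfloor$ and $h=\lfloor k/2\rfloor$. By (F2), take a $q$-regular graph $\Gamma$ of girth greater than $q^h$, properly edge-colored with $q$ colors. Let $n$ be its number of vertices.

A *word* is a sequence $w=(w_1,\dots,w_h)$ of colors with no two consecutive colors equal. From each vertex, follow the colors $w_1,\dots,w_{h-1},w_h,w_{h-1},\dots,w_1$. Since $q^h\ge2h$, this traces a path on $2h$ vertices, which we call a $w$-path. Its colors read the same from both ends.

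We claim that a set of $t$ vertices contains $w$-paths for at most $t$ words $w$. This is clear if $t\ge q^h$. Otherwise the set induces a forest, and we root each of its trees. On a path of $2h-1$ edges in this forest, one of the two ends has its first $h$ steps directed toward the root. That end determines $w$, which proves the claim.

The variables are the vertices of $\Gamma$ and, for each word, $q$ new groups of $n$ variables each. Let $\mathcal F$ consist of all unions of a $w$-path with a group belonging to $w$. Take the shared-symbol distribution.

*Sparsity.* Given $T$, let $T_0$ be its part in $\Gamma$. Form $M$ from:

- the neighbors of $T_0$ outside $T_0$;
- all vertices of $\Gamma$ outside $T_0$, if $T$ contains a whole group;
- one variable outside $T$ from each group that crosses $T$;
- one variable from each group that misses $T$ and whose word has a path inside $T_0$.

Let $F\in\mathcal F$ cross $T$. If its group lies in $T$ or crosses $T$, the second or third item meets $F$. If its group misses $T$, its path meets $T_0$, and the first or fourth item meets $F$. So $M$ is an Mb by Lemma 3.

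The first and fourth items each contribute at most $q|T_0|$ variables. The other two together contribute at most $|T\setminus T_0|$. Thus $|M|\le d|T|$.

*Lower bound.* Fix a $k$-additive family and a group belonging to $w$. Apply Lemma 3 with a $w$-path as the target set. It shows that every $w$-path has a vertex $X$ for which $M_X$ meets the group.

There are $n$ such paths, counted by starting vertex, and each vertex lies on at most $2h\le k$ of them. So $M_X$ meets the group for at least $n/k$ vertices $X$. There are $q^2(q-1)^{h-1}\ge(q-1)^{h+1}$ disjoint groups, and averaging over the $n$ vertices completes the proof. ■

### Proof of Theorem 2

We prove the bound with $c_1=460$ for large $p$. The remaining values of $p$ are covered by the complete graph after enlarging $c_1$. Put
$$r=\left\lfloor\frac{\ln p}{10\ln(d+1)}\right\rfloor.$$
If $r\le1$, then $\theta>(\ln p)/400$, so $\mathrm e^{-460\theta}<1/p$ and the complete graph suffices. Assume $r\ge2$, and note that $(d+1)^r\le p^{0.1}$.

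*Deterministic edges.* Let $W$ be the set of variables that belong to $\{X\}^{(r)}$ for more than $p^{0.5}$ choices of $X$. Then $|W|\le p^{0.6}$. Let $K=W^{(r)}$, with shells $L_1,\dots,L_r$, so that $|K|\le p^{0.7}$. Split $V\setminus K$ into parts $V_1,\dots,V_r$ of size at most $\lceil p/r\rceil$. Let $G_0$ consist of:

- (a) the pairs $XY$ with $X,Y\notin W$ and $Y\in\{X\}^{(r)}\setminus\{X\}$;
- (b) all pairs inside $K$;
- (c) all pairs between $V_j$ and $L_j$, for $j=1,\dots,r$.

Every vertex has at least $p(1-1/r)-5p^{0.7}$ non-neighbors in $G_0$.

A linked set $C$ that meets $W$ is connected in $G_0$. Indeed, $C\cap K$ is a clique. If $C\not\subseteq K$, then $C$ meets every shell, so each member of $C\setminus K$ has a neighbor in $C\cap K$.

*Random edges.* Put $\pi=(d+1)^{-20/r}$, so that $\pi\ge p^{-2/r^2}\ge p^{-1/2}$. Obtain $G$ from $G_0$ by adding each missing edge independently with probability $1-\pi$.

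Let $C$ be a linked $s$-set disjoint from $W$, partitioned into nonempty sets $A,B$ with no edge of $G_0$ between them. If $|A|\le r$, then Lemma 4 applied to any member of $A$ gives an edge of type (a) to $B$. Thus $|A|\ge r+1$, and likewise $|B|\ge r+1$. It follows that $s\ge2r+2\ge6$ and $|A||B|\ge rs/2$. The probability that $G$ has no edge between $A$ and $B$ is at most $\pi^{rs/2}=(d+1)^{-10s}$.

We have $p<(d+1)^{10(r+1)}\le(d+1)^{5s}$ and $2\mathrm e\le(d+1)^3$. By Lemma 2, the number of such partitioned $s$-sets is at most
$$p\,(2\mathrm e(d+1))^s\le(d+1)^{9s}.$$
Hence all linked sets are connected in $G$, except with probability at most $\sum_{s\ge6}2^{-s}=1/32$.

*Degrees.* The number of non-neighbors of a vertex in $G$ is binomial with mean at least $p^{1/2}/3$. By Chernoff's inequality, it falls below $1-p^{-1/8}$ times its mean with probability at most $\exp(-p^{1/4}/6)$. So some outcome $G$ is a Markov network in which every vertex has at least
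$$(1-p^{-1/8})\Big(1-\frac1r-5p^{-0.3}\Big)\pi p\ \ge\ \Big(1-\frac{1.2}r\Big)\pi p\ \ge\ \mathrm e^{-2/r}\pi p$$
non-neighbors. Here we used $2\le r\le\ln p$. Finally, $r\ge\ln p/(20\ln(d+1))$ gives
$$\mathrm e^{-2/r}\pi\ge\mathrm e^{-23\ln(d+1)/r}\ge\mathrm e^{-460\theta}.\qquad■$$

### Proof of Lemma 5

The cycle lies in a uniformly random copy, and $\varphi$ is convex. So it suffices to treat one copy.

Put $D=a+1$ and $\sigma=|S|/|U|$. Let $\mathsf A_S,\mathsf Q_S,\mathsf N_S$ be the matrices of (F4) for the spanning subgraph with edge set $S$. Then $\nu(S)=\operatorname{tr}\mathsf N_S^\ell$ counts the closed walks of length $\ell$ in $S$ that do not backtrack, even cyclically. Let $\nu^\circ(S)$ count those with no repeated vertex. It equals $2\ell$ times the number of $\ell$-cycles in $S$.

*Step 1: a lower bound on $\nu(S)$.* We use two spectral estimates, which go back to Kotani and Sunada (2000) and Alon et al. (2002), and include their proofs. Write $\mathsf K(z)=z^2\mathsf I-z\mathsf A_S+\mathsf Q_S$.

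If $z$ is a nonreal eigenvalue of $\mathsf N_S$, then $\mathsf K(z)x=0$ for some complex unit vector $x$. Thus $z$ is a root of the real quadratic $z^2-(x^*\mathsf A_Sx)z+x^*\mathsf Q_Sx$. Hence $|z|^2=x^*\mathsf Q_Sx\le a$.

Next suppose $\sigma D>2$. We have
$$\mathbf 1^{\top}\mathsf K(z)\mathbf 1=n(z-1)(z-\sigma D+1).$$
So $\mathsf K(z)$ is not positive definite at $z=\sigma D-1$, but it is for large real $z$. By continuity and (F4), $\mathsf N_S$ has a real eigenvalue at least $\sigma D-1$. Moreover,
$$\sigma D-1-a\sigma^2=(1-\sigma)(a\sigma-1)\ge0.$$
Since $\ell$ is even, all real eigenvalues contribute nonnegatively to the trace. With (1), this gives
$$\nu(S)\ge a^\ell\sigma^{2\ell}-nDa^{\ell/2}\ge a^\ell(\sigma^{2\ell}-n^{-18}).\tag{3}$$
If $\sigma D\le2$, then $\sigma^{2\ell}\le a^{-\ell}\le n^{-40}$, and (3) holds trivially.

*Step 2: an upper bound on $\nu(U)$.* Apart from $\pm1$, the eigenvalues of $\mathsf N_U$ are the roots of $z^2-\lambda z+a$, where $\lambda$ runs over the adjacency eigenvalues. At most two have modulus $a$, and the rest have modulus at most $\sqrt a$. Thus $\nu(U)\le2a^\ell+nDa^{\ell/2}\le3a^\ell$.

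*Step 3: repeated vertices.* By vertex transitivity and (F3), every vertex $v$ satisfies
$$(\mathsf A_U^j)_{vv}\le2D^j/n+(2\sqrt a)^j\le D^j(2/n+a^{-j/4}).$$
A walk counted by $\nu(U)$ that has the same vertex at two positions splits there into two closed walks. Their lengths are $j$ and $\ell-j$, with $g\le j\le\ell/2$. There are fewer than $\ell^2$ choices of positions. So the number of these walks is at most
$$\ell^2nD^\ell\,(2/n+n^{-1/6})(2/n+n^{-5})\le6\ell^2D^\ell n^{-1/6}\le\tfrac12a^\ell n^{-1/7}.$$
The last inequality holds for large $a$, because $\ell\le41\ln n$, $(D/a)^\ell\le n^{41/(a\ln a)}$ and $n\ge a^2$.

Together with (3) and Step 2, this gives
$$\nu^\circ(S)\ge a^\ell(\sigma^{2\ell}-n^{-1/7}),\qquad\tfrac12a^\ell\le\nu^\circ(U)\le3a^\ell.$$
Since $\Pr(A\subseteq S)=\nu^\circ(S)/\nu^\circ(U)$, assertion (i) follows.

*Step 4: small sets.* If $|S|\le n/D$, the edges of $S$ touch at most $2n/D$ vertices. For a nonnegative unit vector $x$ supported on these vertices,
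$$x^\top\mathsf A_Sx\le x^\top\mathsf A_Ux\le\frac Dn\Big(\sum_vx_v\Big)^2+2\sqrt a\le2+2\sqrt a\le a^{3/4}.$$
So $\mathsf A_S$ has spectral radius at most $a^{3/4}$. Therefore $\nu^\circ(S)\le na^{3\ell/4}\le a^\ell n^{-9}$, which proves (ii). ■

### Proof of Lemma 6

All estimates below hold once $d_0$ is large enough. Note that $p\ge d_0^{10}$.

*Parameters.* Choose primes $a,b\equiv1\pmod4$ with
$$d^{1/10}\le a\le2d^{1/10},\qquad\frac{p^{1/3}}{2a}\le b\le\frac{p^{1/3}}a.$$
Then $a\le2p^{1/100}$ and $b>2a$. The graph of (F3) has $p/(24a^3)\le n\le p/a^3$. It follows that $a^2\le n$, $p\le n^2$ and $n/(a+1)\ge p/d$.

One copy has $u_0=n(a+1)/2$ edges, and $p/(48a^2)\le u_0\le p/a^2$. Let $H$ consist of $\lfloor p/u_0\rfloor-1$ copies, and put $u=|U|$. Then
$$8p/d\le u_0\le p-u\le2p/a^2.\tag{4}$$
Also $\ln p/(3\ln a)\le g\le\ln p$. These bounds give (i).

Now draw $p^3$ pairs $(A,B)$ of uniformly random $\ell$-cycles, all cycles being independent.

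*Property (ii).* The empty set satisfies (ii) trivially. Fix $S$ of size $t$ with $1\le t\le p/d$. By Lemma 5(ii), a given pair has a cycle inside $S$ with probability at most $4n^{-9}\le4p^{-4.5}$. Summing over $S$ and over choices of $t$ pairs, (ii) fails with probability at most
$$\sum_{t\ge1}\big(p\cdot p^3\cdot4p^{-4.5}\big)^t<\tfrac12.$$

*Property (iii).* Put $\varepsilon=1/2000$ and $\rho=a^{-\varepsilon/(2\ell)}$. We may assume $a^\varepsilon\ge4$. Fix $R\subseteq U\times U$ with $|R|\ge\rho u^2$. We apply Jensen's inequality twice, as in the counting argument of Kővári et al. (1954).

For $y\in U$, let $S_y=\{x:(x,y)\in R\}$. For a cycle $A$, let $S(A)=\{y:A\subseteq S_y\}$. By Lemma 5(i),
$$\mathbb E\,\frac{|S(A)|}u\ge\frac1u\sum_y\varphi\Big(\frac{|S_y|}u\Big)\ge\varphi(\rho)=\frac{a^{-\varepsilon}-n^{-1/7}}3\ge a^{-2\varepsilon}.$$
Using Lemma 5(i) again, and then (1),
$$\Pr(A\times B\subseteq R)\ge\mathbb E\,\varphi\Big(\frac{|S(A)|}u\Big)\ge\varphi(a^{-2\varepsilon})\ge\frac{n^{-0.082}-n^{-1/7}}3\ge p^{-0.1}.$$
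So the probability that some such $R$ contains none of the drawn products $A\times B$ is at most $2^{p^2}\exp(-p^{2.9})<\frac12$.

Fix an outcome in which neither failure occurs, and keep only the pairs with $A\cap B=\emptyset$. Property (ii) is preserved.

Given a directed graph as in (iii), let $R$ be the set of ordered pairs of distinct elements that are not arcs. If $|R|\ge\rho u^2$, some drawn pair has $A\times B\subseteq R$. That pair is disjoint, so it was kept, and it has no arc from $A$ to $B$. This is a contradiction. Hence there are at least $(1-\rho)u^2-u$ arcs.

It remains to estimate this number. We have $1-\rho\ge1-\mathrm e^{-1/(2\ell)}\ge1/(4\ell)\ge4a/p$ and $\sqrt\rho\ge1/a$. By (4),
$$\frac{(1-\rho)u^2-u}{p^2}\ge(1-\rho)\Big(1-\frac4{a^2}-\frac1{4a}\Big)\ge\frac{1-\rho}{1+1/a}\ge1-\sqrt\rho.$$
Finally, (1) and $\ln a\ge\frac1{20}\ln(d+1)$ give
$$-\ln\sqrt\rho=\frac{\varepsilon\ln a}{4\ell}\ge\frac{\varepsilon\ln^2a}{164\ln p}\ge c_3\theta,\qquad c_3=\frac{\varepsilon}{65600}.\qquad■$$

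### Proof of Theorem 3

**Case 1: $d_0\le d\le p^{1/10}$.** Take the system of Lemma 6, with $d_0$ sufficiently large, and put $w=\lceil24\ln p\rceil$.

A Hamming ball of radius $w/4$ contains at most $2^w\mathrm e^{-w/8}\le2^w/p^3$ words. The greedy construction (Gilbert, 1952) therefore gives $m$ binary words of length $w$ at pairwise distances greater than $w/4$. By Lemma 6(i), we can split $V\setminus U$ into $w$ groups, each of size at least $4p/(dw)>g$.

Let $J$ be uniform on $\{1,\dots,m\}$, and let $\xi$ be an independent fair bit. Define the variables as follows:

- each variable in $C_J$ equals $\xi$;
- each variable in $U\setminus C_J$ equals $0$;
- each variable in the $i$th group equals the $i$th bit of the $J$th word.

This distribution is uniform on $2m$ points.

*Additive families are large.* The variables outside $C_j$ determine $J$. Given their values with $J=j$, all variables in $C_j$ equal one fair bit. So $C_j$ is linked. By Lemma 1, for any additive family the set $M(A_j)$ meets $B_j$. Apply Lemma 6(iii) to the arcs $X\to Y$ with $X,Y\in U$ and $Y\in M_X$. The mean size is then at least $(1-\mathrm e^{-c_3\theta})p$.

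*Sparsity.* Let $|T|=t$. We find an Mb of size at most $dt$ in each of three ranges.

(a) If $t\ge p/d$, take $V\setminus T$.

(b) If $t<g$, let $M$ consist of $\partial T$ and one variable outside $T$ from each group that meets $T$. Then $|M|\le2at\le dt$. We show that $M$ determines $T$, by the argument familiar from cycle codes (Hakimi and Bredeson, 1968).

Take two outcomes that agree on $M$. They agree on $T\setminus U$. The set $F$ of edges on which they differ is a sum of cycles modulo two, so all its degrees are even. Since $F$ misses $\partial T$, all degrees of $F\cap T$ are even as well. If $F\cap T$ were nonempty, it would contain a cycle with fewer than $g$ edges. So the outcomes agree on $T$.

(c) If $g\le t<p/d$, let $M$ consist of:

- the set $\partial T$;
- one member of $C_j\setminus T$ for each exceptional $j$;
- one variable outside $T$ from every group not contained in $T$.

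By (2) and $w\le ag$, we have $|M|\le2at+t+w\le dt$. The set $T$ contains fewer than $w/4$ whole groups, so $M$ determines $J$.

Condition on a value of $M$, and let $j$ be the resulting value of $J$. If $M$ meets $C_j$, all variables are determined. Otherwise $C_j$ does not cross $T$, so either $T$ or $V\setminus T$ is determined. In both cases the required independence holds.

**Case 2: $d>p^{1/10}$.** Use Case 1 with $d'=\lfloor p^{1/10}\rfloor$. A $d'$-sparse distribution is $d$-sparse, and
$$\theta(p,d')\ge(\ln p)/100\ge\theta(p,d)/100.$$

**Case 3: $d<d_0$.** Use Case 1 with parameter $d_0$ on $p'=\lfloor p/d_0\rfloor$ variables. Replace each variable by $d_0$ identical copies, and add constant variables to reach $p$.

The result is $1$-sparse. Given $T$, let $T'$ be the set of original variables with all copies in $T$. Let $T''$ be the set of those with some but not all copies in $T$. Take an Mb $M'$ of $T'$ with $|M'|\le d_0|T'|$. Let $M$ contain one copy outside $T$ of each member of $M'\cup T''$. Then
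$$|M|\le d_0|T'|+|T''|\le|T|.$$
By weak union, $M'\cup T''$ is an Mb of $T'$. Also, $T$ is a function of $T'\cup T''$, and $V\setminus T$ is a function of the originals outside $T'$. Hence $M$ is an Mb of $T$.

The set of all copies of members of $C_j$ is linked. So an additive family points from a copy of a member of $A_j$ to a copy of a member of $B_j$. Projecting to the originals and applying Lemma 6(iii), we get
$$\sum_X|M_X|\ge\big(1-\mathrm e^{-c_3\theta(p',d_0)}\big)p'^2\ge\frac{c_4p^2}{\ln p}\tag{5}$$
for an absolute constant $c_4>0$. In this case $\theta(p,d)\le\ln^2d_0/\ln p$.

All three cases therefore give the theorem with $c_2=\min\{c_3/100,\ c_4/\ln^2d_0\}$ and $p_0=d_0^{11}$. ■

### Proof of Theorem 4

We use shared-symbol distributions with $\kappa\ge\delta^{-2}$, so (i) follows from Lemma 3. The range $d>p^{1/10}$ reduces to $d=\lfloor p^{1/10}\rfloor$ as in the preceding proof.

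*Assertion (ii) for $d_0\le d\le p^{1/10}$.* Let $\mathcal F$ consist of the sets $C_j$ and all pairs of edges of $H$ that share a vertex. Let $M$ be any MB of $T$. If $|T|\ge p/d$, then $|M|\le d|T|$ trivially.

Otherwise, by Lemma 3, $M$ contains $\partial T$ and a member of $C_j$ for each exceptional $j$. These elements already form an Mb, so by minimality they make up $M$. By (2), $|M|\le(2a+1)|T|\le d|T|$.

A single variable $X$ has no exceptional index, so $\partial\{X\}$ is its unique MB.

*Assertion (ii) for $d<d_0$.* Start from the collection $\mathcal F$ for parameter $d_0$ and $p'=\lfloor p/d_0\rfloor$ variables. Replace each variable by a cluster of $d_0$ variables, arranged as the leaves of a complete binary tree. Call the set of leaves below a node a *block*.

The new collection consists of all blocks of size at least two and, for each $F\in\mathcal F$, the union $\widetilde F$ of the clusters of its members. Add constant variables to reach $p$.

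Let $M$ be an MB of $T$, and let $T'$ be the set of originals whose clusters lie in $T$. We select elements of $M$ in two rounds.

First, consider each maximal block contained in $T$ that is not a whole cluster. Its parent block crosses $T$, and we select an element of $M$ in that parent. This selects at most $|T|-d_0|T'|$ elements. Every block that crosses $T$ contains one of these parents, and hence a selected element.

Second, consider the originals whose clusters meet $M$. If $F$ crosses $T'$, then $\widetilde F$ crosses $T$, so these originals form an Mb of $T'$. This Mb contains an MB of $T'$, which has at most $d_0|T'|$ members. Select one element of $M$ from each of their clusters.

Now let $\widetilde F$ cross $T$. Either one of its clusters crosses $T$, or $F$ crosses $T'$. In both cases $\widetilde F$ contains a selected element. So the selected elements form an Mb, and minimality gives $|M|\le|T|$.

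The unique MB of a leaf is its sibling, and that of a constant variable is empty.

*Assertion (iii).* Let $\mathbb Q$ have an additive family of mean size less than $(1-\mathrm e^{-c_2\theta})p$. By Lemma 6(iii), there is an index $j$ with $M(A)\cap B=\emptyset$, where $A=A_j$ and $B=B_j$. For $d<d_0$, the same follows from the count in (5), with $A$ and $B$ the corresponding unions of clusters.

Put $Z=V\setminus(A\cup B)$. By weak union, $A\perp\!\!\!\perp B\mid Z$ under $\mathbb Q$.

Choose one variable in $A$ and one in $B$. Let $\alpha$ and $\beta$ be their coordinates that hold the symbol $\xi_{A\cup B}$ under $\mathbb P$. Given $Z$, these coordinates are equal and uniform under $\mathbb P$, and independent under $\mathbb Q$.

Total variation distance does not increase on passing to $(Z,\alpha,\beta)$. Using $\min(x,y)\le\sqrt{xy}$ and then the Cauchy–Schwarz inequality twice,
$$\begin{aligned}
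1-d_{\mathrm{TV}}(\mathbb P,\mathbb Q)&\le\sum_{z,s}\min\Big\{\frac{\mathbb P(z)}\kappa,\ \mathbb Q(z)\,\mathbb Q(\alpha=s\mid z)\,\mathbb Q(\beta=s\mid z)\Big\}\\
&\le\kappa^{-1/2}\sum_z\sqrt{\mathbb P(z)\mathbb Q(z)}\sum_s\sqrt{\mathbb Q(\alpha=s\mid z)\,\mathbb Q(\beta=s\mid z)}\\
&\le\kappa^{-1/2}\le\delta.\qquad■
\end{aligned}$$

## Appendix B. Used Acronyms

| Acronym | Meaning |
|---|---|
| BN | Bayesian network |
| Mb | Markov blanket |
| MB | Markov boundary |
| MBS | Markov boundary supplementary |
| `MIAMB`, `MKIAMB` | the MB discovery algorithms of Liu and Liu (2018) for multiple targets |

## References

Noga Alon, Shlomo Hoory, and Nathan Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics*, 18:53–57, 2002.

Hyman Bass. The Ihara–Selberg zeta function of a tree lattice. *International Journal of Mathematics*, 3:717–797, 1992.

Tobias Boege. On the Intersection and Composition properties of conditional independence. arXiv:2504.11978, 2025.

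Béla Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16:447–452, 1965.

Stéphane Dugowson. Structures connectives de l'intrication quantique. arXiv:1407.5920, 2014.

Paul Erdős and Horst Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg*, 12:251–257, 1963.

Dan Geiger and Judea Pearl. Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, 21:2001–2021, 1993.

Edgar N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31:504–522, 1952.

S. L. Hakimi and J. G. Bredeson. Graph theoretic error-correcting codes. *IEEE Transactions on Information Theory*, 14:584–591, 1968.

David S. Johnson and Henry O. Pollak. Hypergraph planarity and the complexity of drawing Venn diagrams. *Journal of Graph Theory*, 11:309–325, 1987.

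Batya Kenig. Approximate implication for probabilistic graphical models. arXiv:2310.13942, 2023.

Motoko Kotani and Toshikazu Sunada. Zeta functions of finite graphs. *Journal of Mathematical Sciences, the University of Tokyo*, 7:7–25, 2000.

Tamás Kővári, Vera T. Sós, and Pál Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57, 1954.

Steffen L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

Xu-Qing Liu and Xin-Sheng Liu. Markov blanket and Markov boundary of multiple variables. *Journal of Machine Learning Research*, 19:1–50, 2018.

Alexander Lubotzky, Ralph Phillips, and Peter Sarnak. Ramanujan graphs. *Combinatorica*, 8:261–277, 1988.

František Matúš. On equivalence of Markov properties over undirected graphs. *Journal of Applied Probability*, 29:745–749, 1992.

Judea Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

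Alexander Statnikov, Nikita I. Lytkin, Jan Lemeire, and Constantin F. Aliferis. Algorithms for discovery of multiple Markov boundaries. *Journal of Machine Learning Research*, 14:499–566, 2013.

Xingyu Wu, Bingbing Jiang, Yan Zhong, and Huanhuan Chen. Multi-label causal variable discovery: Learning common causal variables and label-specific causal variables. arXiv:2011.04176, 2020.

Raymond W. Yeung. A new outlook on Shannon's information measures. *IEEE Transactions on Information Theory*, 37:466–474, 1991.

Raymond W. Yeung, Tony T. Lee, and Zhongxing Ye. Information-theoretic characterizations of conditional mutual independence and Markov random fields. *IEEE Transactions on Information Theory*, 48:1996–2011, 2002.

Raymond W. Yeung, Ali Al-Bashabsheh, Chao Chen, Qi Chen, and Pierre Moulin. On information-theoretic characterizations of Markov random fields and subfields. arXiv:1608.03697, 2016.
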